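# Pointwise Local Minimax Rates for Density Estimation in Several Populations With Arbitrary Known Membership Probabilities

Claude

*Autonomous unpublished manuscript*

We study estimation, at a point, of the densities of a fixed number of populations when the population of each observation is known only through given probabilities. The densities are Hölder smooth, with known exponents that are, for instance, all equal or all above 1/2. We determine the local minimax risk up to constant factors, and construct one nonnegative estimator that attains it whatever the values of the densities at the point. The result holds in finite samples, loses no logarithmic factor, allows the densities to vanish, and places no condition on the membership probabilities. In examples, kernel weighted least squares misses this risk by a power of the sample size, even with the best nonrandom weights and bandwidth. An unknown common exponent in a known range is handled at a logarithmic cost, given a bound on the Hölder norms.

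KEY WORDS: Least squares; Local minimax risk; Mixture with varying concentrations; Multiple bandwidths; Vanishing density.

## 1. INTRODUCTION

Consider independent observations $S_1,\ldots,S_n$ in $\mathbb R^d$, each drawn from one of $P$ populations with unknown densities $f=(f_1,\ldots,f_P)^T$. The population labels are missing. In their place we have known, nonrandom probability vectors $q_i=(q_{i1},\ldots,q_{iP})^T$, so that $S_i$ has density $q_i^Tf$. We call $q_1,\ldots,q_n$ the design. The aim is to estimate $f(s)$ at a given point $s$.

Such data occur in nutrition studies, where a subject's intake group is inferred from error-prone measurements, and in genetics, where genotypes are imputed. Two difficulties are natural in these settings. The probabilities may separate some populations much better than others, and a trait value that is common in one population may be rare or absent in another.

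For $d=1$, Ma, Hart, and Carroll (2011) studied the weighted least squares estimator

$$
e_j^T\Big(\sum_{i=1}^n w_iq_iq_i^T\Big)^{-1}\sum_{i=1}^n w_iq_i\,h^{-1}W\{(S_i-s)/h\}, \tag{1}
$$

where $W$ is a kernel and $e_j$ is the $j$th unit vector. Their Theorem 1 gives its bias and variance for twice differentiable densities. The leading variance term is smallest at the unknown weights $w_i=1/q_i^Tf(s)$. This is an optimality statement within the family (1). It needs $M=\sum_iq_iq_i^T$ to be invertible and every $q_i^Tf(s)$ to be positive.

We remove both requirements and establish optimality, in order of magnitude, among all estimators. Suppose that $f_k$ is Hölder smooth with known exponent $\beta_k$, and that the exponents are all equal, or all exceed 1/2, or that $d\ge2$. We give an explicit quantity $r_j\{f(s)\}$ and prove that it is the local minimax error for $f_j(s)$, up to constants that do not depend on $n$, the design, or $f(s)$. A single estimator attains it for all values of $f(s)$. The gain over (1) can be polynomial. In one well-conditioned design with $d=1$ and two derivatives, the mean squared error (MSE) falls from order $n^{-4/5}$ or worse to $O(n^{-4/3})$.

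The model is also known as a mixture with varying concentrations (Maiboroda 1996). Kernel estimators were analyzed by Sugakova (1999), and wavelet estimators by Pokhyl'ko (2005, 2007) and Prakasa Rao (2010). Like (1), these rest on inverting a Gram matrix of the design. Yu, Li, and Qin (2019) obtained nonnegative estimators by smoothed likelihood and bounded their $L_1$ error. Autin and Pouet (2014) treated ill-conditioned designs in a testing problem. Fan, Ke, and Shi (2026) found the worst-case integrated rate when the probabilities are unknown but shared by groups of observations. To our knowledge, the pointwise risk has not been determined as a function of the design and of $f(s)$.

Two other lines of work are close to ours. For a single population with smoothness at most two, Patschkowski and Rohde (2016) showed that the pointwise rate improves where the density is small, and they adapted to this up to logarithms. With several populations, the noise in one component depends on all the others through the design. Donoho and Liu (1991) and Juditsky and Nemirovski (2009) expressed the worst-case risk over a convex class through a Hellinger modulus of continuity, and Cai and Low (2015) used a local modulus as a benchmark. Our $r_j$ is a modulus in this tradition. The new steps are its reduction to a $P\times P$ matrix formula and its attainment at all values of $f(s)$ at once.

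Section 2 constructs the estimator and Section 3 states its risk properties. Section 4 evaluates the rate in examples and compares it with (1). Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. ESTIMATION

Throughout, $n\ge3$ and $\theta=f(s)$. Inequalities, maxima, and absolute values of vectors are componentwise, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. We write $\mathcal F(\beta,L)$ for the vectors of densities whose $k$th component has Hölder norm of order $\beta_k$ at most $L$; see Section A.0.

### 2.1 Combining Bandwidths

Let $\mathcal H=\{1,1/2,1/4,\ldots,h_*\}$, where $h_*$ is the largest such number with $h_*^d\le1/n$. Put $\gamma_k=\min(\beta_k,2)$ and

$$
D_h=\mathrm{diag}(h^{\beta_1},\ldots,h^{\beta_P}),\qquad \epsilon_h=(h^{\gamma_1},\ldots,h^{\gamma_P})^T .
$$

The matrix $D_h$ gives the order of the bias at bandwidth $h$, and $\theta+\epsilon_h$ bounds the order of $f$ within distance $h$ of $s$. We use a kernel $K$ supported on the shell $\{1/2<\|x\|\le1\}$, so that different bandwidths see disjoint regions. If all $\beta_k\le2$, the uniform density on the shell will do.

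For a trial value $c\in[0,\infty)^P$ of $\theta$, define weights $w_{ih}(c)=1/\{\tau q_i^T(c+\epsilon_h)\}$. Here $\tau=1$, except for the procedure of Section 2.3. Let

$$
A_h(c)=h^d\sum_{i=1}^nw_{ih}(c)q_iq_i^T,\qquad Y_h(c)=\sum_{i=1}^nw_{ih}(c)q_iK\{(S_i-s)/h\}.
$$

When $A_h$ is invertible, $A_h^{-1}Y_h$ is an estimator of type (1). For $c$ near $\theta$, its variance and squared bias suggest the error matrix $A_h^{-1}+D_h^2$. Pooling the bandwidths by generalized least squares then leads to

$$
J_h=(I+A_hD_h^2)^{-1}A_h,\qquad J(c)=I+\sum_{h\in\mathcal H}J_h(c),\qquad Z(c)=\sum_{h\in\mathcal H}\{I+A_h(c)D_h^2\}^{-1}Y_h(c). \tag{2}
$$

These expressions are defined for singular $A_h$ too. The identity matrix in $J$ reflects the boundedness of $\theta$. Because the pooling uses matrices, different linear combinations of the densities receive different effective bandwidths.

For $a,b\in[0,\infty)^P$, define

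$$
\Delta(a,b)=(a-b)^TJ(a+b)(a-b),\qquad r_j(a)=\max\{|b_j-a_j|:\ b\ge0,\ \Delta(a,b)\le1\}. \tag{3}
$$

These quantities do not involve the observations $S_i$. Section A.1 shows that $1/(3n)\le r_j(a)\le1$.

### 2.2 Weight Selection

We now choose the weights and impose nonnegativity in one step. Let $\Theta=\{0,1/n,2/n,\ldots,n\}^P$. Let $\mathcal C$ be the set of $P$-vectors whose entries are integer powers of 2 in $[1/(3n),4n]$. For $b\in\Theta$, obtain $\bar c(b)\in\mathcal C$ by rounding each $b_k+r_k(b)$ up to a power of 2. With $N(c)=J(c)+\mathrm{diag}(c_1^{-2},\ldots,c_P^{-2})$, define

$$
\Gamma(b)=\max_{c\in\mathcal C,\ c\ge\bar c(b)}\ \frac{\|N(c)^{-1/2}\{Z(c)-J(c)b\}\|}{1+\sum_k\log_2\{c_k/\bar c_k(b)\}} .
$$

Our estimator is

$$
\widehat f(s)=\arg\min_{b\in\Theta}\Gamma(b), \tag{4}
$$

with ties broken in a fixed order. It uses the exponents $\beta_k$ but not $L$.

A candidate $b$ must thus fit the equation $Z(c)=J(c)b$ at its own weights and at all more conservative ones. The denominator plays the part of the scale-dependent calibration in multiscale testing (Dümbgen and Spokoiny 2001). Raising $b_k$ to $b_k+r_k(b)$ gives comparable weights to candidates that the data cannot distinguish. This is why the search over weights costs no logarithm.

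### 2.3 Unknown Common Smoothness

Suppose that all $\beta_k$ equal an unknown $\beta\in[\beta_-,\beta_+]$, where $\beta_->0$. We follow the principle of Lepski (1990). Take $\tau=\log n$ and a kernel suitable for $\beta_+$. Let $\mathcal G$ consist of the points $\beta_-+m/\log n$, $m=0,1,\ldots$, that do not exceed $\beta_+$. Write $\Gamma_{\beta'}$ for the criterion computed with common exponent $\beta'$. For a threshold $T$ and $\beta'\in\mathcal G$, put

$$
\Theta_{\beta'}=\{b\in\Theta:\ \Gamma_{\beta''}(b)\le T\text{ for all }\beta''\in\mathcal G\text{ with }\beta''\le\beta'\}.
$$

Let $\check f(s)$ be the first element of the nonempty $\Theta_{\beta'}$ with the largest index. If all these sets are empty, let $\check f(s)=0$.

## 3. RISK PROPERTIES

Conditions C1–C3 are listed in Section A.0. C1 is Hölder smoothness and C3 concerns the kernel. C2 is the inequality $\max_k\gamma_k<d+2\min_k\beta_k$. It holds if the exponents are equal, if they all exceed 1/2, or if $d\ge2$. None of the conditions involves the design.

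Theorem 1 bounds the risk of (4), and Theorem 2 shows that the bound has the best possible order near every $f$. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $P$, $d$, the exponents, $L$, and $K$.

**Theorem 1.** Under C1–C3, for every $n\ge3$, every design, every $s$, and every $t\ge1$,

$$
\mathrm{pr}\big[\Delta\{f(s),\widehat f(s)\}>Ct^3\big]\le Ce^{-t}.
$$

Consequently, for $j=1,\ldots,P$ and $p\ge1$, with $C_p$ depending also on $p$,

$$
E|\widehat f_j(s)-f_j(s)|^p\le C_p\,r_j\{f(s)\}^p .
$$

**Theorem 2.** Assume C2 and C3. Let $f^0\in\mathcal F(\beta,L)$, $a=f^0(s)$, $0<\delta\le1$, and $p\ge1$. Let $\mathcal N$ be the set of vectors of densities $f$ with $\max_k\|f_k-f^0_k\|_{C^{\beta_k}}\le\delta$ and $\Delta\{a,f(s)\}\le1$. Then, for every $n\ge3$, every design, and every $j$,

$$
C^{-1}r_j(a)^p\le\inf_{\tilde\theta}\sup_{f\in\mathcal N}E|\tilde\theta-f_j(s)|^p\le\sup_{f\in\mathcal N}E|\widehat f_j(s)-f_j(s)|^p\le Cr_j(a)^p .
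$$

The infimum is over all estimators, which may use knowledge of $f^0$. The constant depends also on $\delta$ and $p$.

*Remark 1.* Suppose that $M$ is invertible and all $a_k\ge a_->0$. If $\Delta(a,b)\le1$, then $a+b+\epsilon_h\le Ca$, with $C$ depending on $a_-$. Since $J\succeq J_h=(A_h^{-1}+D_h^2)^{-1}$, it follows that

$$
r_j(a)^2\le C\min_{h\in\mathcal H}\Big\{h^{2\beta_j}+h^{-d}e_j^T\Big(\sum_i\frac{q_iq_i^T}{q_i^Ta}\Big)^{-1}e_j\Big\}.
$$

For $d=1$ and $\beta_j=2$, these are the orders of the squared bias and variance in Theorem 1 of Ma, Hart, and Carroll (2011), at their optimal weights. Estimator (4) attains this bound without knowing those weights or the best bandwidth.

*Remark 2.* The constraint $b\ge0$ in (3) can change the rate. A mixture that is small at $s$ forces each of its main components to be small, even if the design cannot separate them. Proposition 1(b) gives an example.

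**Theorem 3.** Fix $0<\beta_-<\beta_+$, $L$, and $p\ge1$, and let $K$ satisfy C3 for the exponent $\beta_+$. There are constants $T$ and $C$, depending only on these and on $P$ and $d$, with the following property. For every $n\ge3$, every design, every $s$, and every $f$ satisfying C1 with a common exponent $\beta\in[\beta_-,\beta_+]$,

$$
E|\check f_j(s)-f_j(s)|^p\le C\,\tilde r_j\{f(s)\}^p .
$$

Here $\tilde r_j$ is (3) computed with the true $\beta$ and $\tau=\log n$. It satisfies $\tilde r_j\le r_j\log n$.

*Remark 3.* For $P=1$ and $f(s)$ bounded away from zero, $\tilde r_1$ has order $(\log n/n)^{\beta/(2\beta+d)}$. This is the familiar price of pointwise adaptation (Lepski 1990; Brown and Low 1996). We do not prove that the price in Theorem 3 is necessary for every design.

## 4. EXAMPLES

We write $x\asymp y$ when $x/y$ lies between two positive constants. The first example has positive densities and an unrestricted design.

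**Corollary 1.** Let all exponents equal $\beta$, and let $0<a_-\le a_k\le L$ for all $k$. For every design, with constants depending also on $a_-$,

$$
r_j(a)^2\asymp e_j^T(I+M)^{-2\beta/(2\beta+d)}e_j .
$$

Balancing bias and variance with a single bandwidth gives $(e_j^TM^{-1}e_j)^{2\beta/(2\beta+d)}$. In the minimax rate, the power is applied to the matrix before the diagonal entry is taken. By Jensen's inequality, this can only reduce the value.

The second example has a well-conditioned design and lets one density be arbitrarily small.

**Corollary 2.** Let $P=2$ and $\beta_1=\beta_2=\beta\le2$. Suppose that $M\succeq\lambda_0nI$ with $\lambda_0>0$, that $0\le a_1\le L$, and that $0<a_-\le a_2\le L$. Then $r_1(a)\asymp\rho$, with constants depending also on $\lambda_0$ and $a_-$, where $\rho$ is the positive solution of

$$
\rho^{2+d/\beta}\sum_{i=1}^n\frac1{a_1+\rho+q_{i2}}=1 .
$$

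For instance, take $d=1$, $\beta=2$, $f_1(s)=0$, and $q_{i2}=(i/n)^{1/\alpha}$ with $\alpha>0$ fixed. Comparison of the sum with an integral shows that the local minimax MSE for $f_1(s)$ has order

$$
n^{-4/5}\quad(\alpha>1),\qquad (n\log n)^{-4/5}\quad(\alpha=1),\qquad n^{-4/(2\alpha+3)}\quad(\alpha<1).
$$

The rate is thus governed by the number of observations whose membership is nearly certain.

We next compare (4) with (1) directly. Let $\phi$ be the standard normal density.

**Proposition 1.** Let $d=1$, $s=0$, and all $\beta_k=2$. Let $W$ be a fixed bounded, symmetric, compactly supported density. Consider (1) for $j=1$, with any nonrandom weights for which it is defined and any nonrandom $h\le1$. The following hold for large $n$, with $C$ depending also on $W$.

(a) Let $P=2$, $f_1=f_2=\phi$, $n$ be even, and $q_{i2}=n^{-1/5}+(-1)^in^{-1/4}$. The MSE of (1) is at least $n^{-18/25}/C$, whereas that of $\widehat f_1(0)$ is at most $Cn^{-4/5}$.

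(b) Let $P=3$, $f_1(x)=f_2(x)=x^2\phi(x)$, and $f_3=\phi$. Let $q_i^T$ equal each of $(1/2,1/2,0)$, $(1/2,0,1/2)$, and $(0,0,1)$ for one third of the sample. The MSE of (1) is at least $n^{-4/5}/C$, whereas that of $\widehat f_1(0)$ is at most $Cn^{-4/3}$.

The gain in (a) comes from combining bandwidths. In (b), $M/n$ is a fixed invertible matrix, and the gain comes from nonnegativity.

## 5. DISCUSSION

Our results identify the order of the risk and leave its exact constant open. The constants depend on $P$, and the benchmark is a worst case over a small but fixed Hölder neighborhood. We have treated the membership probabilities as known. If they are estimated, the effect needs separate study, because $r_j$ can be smaller than $n^{-1/2}$. Condition C2 excludes some cases in which $d=1$, one exponent is at most 1/2, and another exceeds 1. The lower bound in Theorem 2 holds in those cases too, but our proof of the upper bound does not.

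Estimator (4) is defined by a search over a grid whose size is polynomial in $n$ for fixed $P$. We have not studied its numerical performance. It is nonnegative, but it is computed separately at each $s$ and need not integrate to one.

## APPENDIX

### A.0 List of Regularity Conditions

For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the Hölder norm of a function $g$ on $\mathbb R^d$ is

$$
\|g\|_{C^\beta}=\max_{|\alpha|\le\ell}\sup_x|\partial^\alpha g(x)|+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{\|x-y\|^{\beta-\ell}} .
$$

C1. $f\in\mathcal F(\beta,L)$; that is, each $f_k$ is a density with $\|f_k\|_{C^{\beta_k}}\le L$.

C2. With $\beta_*=\min_k\beta_k$ and $\gamma^*=\max_k\gamma_k$, the number $\kappa=d+2\beta_*-\gamma^*$ is positive.

C3. $K$ is bounded and measurable, vanishes outside $\{1/2<\|x\|\le1\}$, and integrates to 1. Moreover, $\int x^\alpha K(x)\,dx=0$ for $1\le|\alpha|<\max_k\beta_k$.

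Monomials are linearly independent on the shell, so C3 can always be met by a polynomial restricted to it.

### A.1 Properties of $\Delta$

This section and the lemmas of Section A.2 hold for every $\tau\ge1$, with constants free of $\tau$. Write $\|u\|_c^2=u^TJ(c)u$. Direct minimization gives

$$
u^TJ_hu=\min_y\{y^TA_hy+\|D_h^{-1}(u-y)\|^2\}. \tag{A.1}
$$

The minimizer is $y_h=(I+D_h^2A_h)^{-1}u$, and $J_hu=A_hy_h=D_h^{-2}(u-y_h)$. We call $(y_h)_{h\in\mathcal H}$ the profile of $u$ at $c$. It satisfies

$$
\sum_hy_h^TA_h(c)y_h\le\|u\|_c^2,\qquad |u-y_h|\le\|u\|_c\,D_h\mathbf 1\le\|u\|_c\,\epsilon_h . \tag{A.2}
$$

If $c\le\lambda c'$ with $\lambda\ge1$, then $A_h(c')\preceq\lambda A_h(c)$, and (A.1) gives

$$
\|u\|_{c'}^2\le\lambda\|u\|_c^2 . \tag{A.3}
$$

If $|u|\le c$, then $u^TA_h(c)u\le h^d\sum_iq_i^T|u|$. Taking $y=u$ in (A.1), we obtain

$$
\|u\|_c^2\le\|u\|^2+2n\max_k|u_k|\qquad\text{when }|u|\le c. \tag{A.4}
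$$

Since $J\succeq I$ and $J$ is continuous, the maximum in (3) is attained and is at most 1. By (A.4), $b=a+e_j/(3n)$ is feasible, so $r_j(a)\ge1/(3n)$.

For $0<\eta\le1$, the point $b'=a+\eta(b-a)$ satisfies $a+b\le(a+b')/\eta$. Hence (A.3) gives the first inequality in

$$
\Delta\{a,a+\eta(b-a)\}\le\eta\Delta(a,b),\qquad |b_j-a_j|\le\{1+\Delta(a,b)\}r_j(a). \tag{A.5}
$$

The second follows on taking $\eta=1/\{1+\Delta(a,b)\}$.

The next lemma shows that little is lost by adding statistically nearby points to $c$.

**Lemma A.1.** Let $T\ge1$ and $m\ge1$. Suppose that $a^{(l)}\le c$ and $\Delta(a^{(l)},b^{(l)})\le T$ for $l=1,\ldots,m$. Put $c'=c+\sum_lb^{(l)}$. If $|u|\le c$, then

$$
\|u\|_c^2\le7mT^{1/2}\max(1,\|u\|_{c'}^2).
$$

*Proof.* Let $t=\max(1,\|u\|_{c'}^2)$. Let $(y_h)$ be the profile of $u$ at $c'$, and let $(z_h^{(l)})$ be the profile of $b^{(l)}-a^{(l)}$ at $a^{(l)}+b^{(l)}$. By (A.2),

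$$
|y_h|\le t^{1/2}(c+\epsilon_h),\qquad z_h^{(l)}\ge b^{(l)}-T^{1/2}(c+\epsilon_h).
$$

Fix $(i,h)$, and put $\mu=q_i^T(c+\epsilon_h)$ and $\nu_l=q_i^Tb^{(l)}$. If $\nu_l\le2T^{1/2}\mu$ for all $l$, then

$$
\frac{(q_i^Ty_h)^2}{\mu}\le(1+2mT^{1/2})\frac{(q_i^Ty_h)^2}{q_i^T(c'+\epsilon_h)} .
$$

Otherwise $\nu_l>2T^{1/2}\mu$ for some $l$. For that $l$, we have $q_i^Tz_h^{(l)}\ge\nu_l/2$ and $q_i^T(a^{(l)}+b^{(l)}+\epsilon_h)\le2\nu_l$. Thus

$$
\frac{(q_i^Ty_h)^2}{\mu}\le t\mu\le\frac{4t}{T^{1/2}}\cdot\frac{\nu_l}8\le\frac{4t}{T^{1/2}}\cdot\frac{(q_i^Tz_h^{(l)})^2}{q_i^T(a^{(l)}+b^{(l)}+\epsilon_h)} .
$$

Multiply by $h^d/\tau$, sum over $(i,h)$, and use $y_h$ as a trial vector in (A.1) at $c$. This gives

$$
\|u\|_c^2\le(1+2mT^{1/2})t+4tT^{-1/2}mT\le7mT^{1/2}t. \qquad\square
$$

**Lemma A.2.** Write $\Delta=\Delta(a,b)$.

(a) If $\Delta(b,b')\le T$ with $T\ge1$, then $\Delta(a,b')\le14T^{1/2}(T+\Delta)$.

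(b) We have $r_j(b)\le16(1+\Delta)r_j(a)$. If $a,b\in\Theta$, then $\bar c(b)\le34(1+\Delta)\bar c(a)$.

(c) If $a,b\in\Theta$ and $c=\max\{\bar c(a),\bar c(b)\}$, then $\Delta\le56P(1+\|a-b\|_c^2)$.

*Proof.* (a) Apply Lemma A.1 with $c=a+b'$, $u=a-b'$, and the single pair $(b',b)$. Then $c'=a+b+b'$. The triangle inequality and (A.3) give $\|u\|_{c'}\le\Delta^{1/2}+T^{1/2}$, and the claim follows.

(b) If $\Delta(b,b')\le1$, then (a) and (A.5) give $|b_j'-a_j|\le15(1+\Delta)r_j(a)$. Also $|b_j-a_j|\le(1+\Delta)r_j(a)$. This proves the first claim. It also gives $b_j+r_j(b)\le a_j+17(1+\Delta)r_j(a)$, and rounding costs a factor of at most 2.

(c) Let $a^{[k]}$ and $b^{[k]}$ attain the maxima defining $r_k(a)$ and $r_k(b)$. Put $c'=a+b+\sum_k(a^{[k]}+b^{[k]})$. Since $r_k(a)\le a_k+a_k^{[k]}$, and likewise for $b$, we have $c\le4c'$. So $\|a-b\|_{c'}^2\le4\|a-b\|_c^2$ by (A.3). Now apply Lemma A.1 with $a+b$ in the role of $c$, with $T=1$, and with the $2P$ pairs $(a,a^{[k]})$ and $(b,b^{[k]})$. $\square$

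### A.2 Proof of Theorem 1

The pooling in (2) treats the biases at different bandwidths as if they were independent errors. In fact they may all have the same sign. The first lemma shows that their sum is nevertheless bounded. It is the only step that uses C2.

**Lemma A.3.** Under C2, $\sum_h\|D_hJ_h(c)v\|\le C\|v\|_c$ for all $c\ge0$ and all $v$.

*Proof.* For $h,2h\in\mathcal H$, the inequalities $\epsilon_h\le\epsilon_{2h}\le2^{\gamma^*}\epsilon_h$ give

$$
2^{d-\gamma^*}A_h\preceq A_{2h}\preceq2^dA_h . \tag{A.6}
$$

Put $G_h=D_hA_hD_h$ and $D_2=\mathrm{diag}(2^{\beta_k})$. Then $G_{2h}\succeq2^{d-\gamma^*}D_2G_hD_2$. The matrix $D_2G_hD_2$ has the same eigenvalues as $G_h^{1/2}D_2^2G_h^{1/2}\succeq2^{2\beta_*}G_h$. So each ordered eigenvalue of $G_h$ grows by a factor of at least $2^\kappa$ when $h$ doubles.

Let $\sigma_h=\|G_h^{1/2}(I+G_h)^{-1}\|$. Because $\lambda/(1+\lambda)^2\le\min(\lambda,1/\lambda)$, summing two geometric series for each eigenvalue gives

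$$
\sum_h\sigma_h^2\le\frac{2P}{1-2^{-\kappa}} .
$$

Let $(y_h)$ be the profile of $v$, and let $x_h=D_hJ_hv=G_h(I+G_h)^{-1}D_h^{-1}v$. Substituting $v=D_hx_h+y_h$ into the formula for $x_{2h}$ gives

$$
x_{2h}=G_{2h}(I+G_{2h})^{-1}D_2^{-1}x_h+G_{2h}^{1/2}(I+G_{2h})^{-1}\,G_{2h}^{1/2}D_{2h}^{-1}y_h .
$$

Here $\|G_{2h}^{1/2}D_{2h}^{-1}y_h\|^2=y_h^TA_{2h}y_h$. By (A.6), therefore,

$$
\|x_{2h}\|\le2^{-\beta_*}\|x_h\|+2^{d/2}\sigma_{2h}(y_h^TA_hy_h)^{1/2}.
$$

Also $\|x_{h_*}\|\le\|v\|_c$ by (A.1). Summing over $h$, and using the Cauchy–Schwarz inequality and (A.2), we find

$$
(1-2^{-\beta_*})\sum_h\|x_h\|\le\Big\{1+2^{d/2}\Big(\sum_h\sigma_h^2\Big)^{1/2}\Big\}\|v\|_c. \qquad\square
$$

If $n<L$, then (A.4) bounds $\Delta(\theta,b)$ by a constant for every $b\in\Theta$, and Theorems 1 and 3 follow from (A.5). We therefore assume $n\ge L$. Round each entry of $\theta$ up to a multiple of $1/n$ to obtain $\theta^\circ\in\Theta$. By (A.4),

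$$
\|\theta^\circ-\theta\|_c^2\le P+2\quad\text{for all }c\ge\theta^\circ,\qquad\text{and in particular}\quad\Delta(\theta,\theta^\circ)\le P+2. \tag{A.7}
$$

**Lemma A.4.** Under C1–C3, $\mathrm{pr}\{\Gamma(\theta^\circ)>Ct\}\le Ce^{-\tau t}$ for all $t\ge1$.

*Proof.* Let $\theta_h=\int K(x)f(s+hx)\,dx$. The only consequences of C1 that we use are $\theta\le L\mathbf 1$ and

$$
\|D_h^{-1}(\theta_h-\theta)\|\le C,\qquad f(s+x)\le2\theta+C\epsilon_h\quad(\|x\|\le h\le1). \tag{A.8}
$$

The first bound follows from Taylor's formula and C3. For the second, Taylor's formula gives $f_k(s+x)+f_k(s-x)\le2\theta_k+C\|x\|^{\gamma_k}$, and $f_k(s-x)\ge0$.

Fix $c\in\mathcal C$ with $c\ge\theta^\circ$, and fix $v$ with $v^TN(c)v=1$. Then $\|v\|\le\|v\|_c\le1$ and $|v|\le c$. Since $EY_h=A_h\theta_h$,

$$
v^T(EZ-J\theta^\circ)=\sum_hv^TJ_h(\theta_h-\theta)-v^T\theta+v^TJ(\theta-\theta^\circ).
$$

This is bounded in absolute value by $C$, by Lemma A.3, (A.7), and (A.8).

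With $(y_h)$ the profile of $v$ at $c$, we have $v^TZ=\sum_i\psi_i(S_i)$, where

$$
\psi_i(x)=\sum_hw_{ih}(c)\,(q_i^Ty_h)\,K\{(x-s)/h\}.
$$

The terms of this sum have disjoint supports, and $|y_h|\le c+\epsilon_h$ by (A.2). Hence $|\psi_i|\le C/\tau$. By (A.8), $EK^2\{(S_i-s)/h\}\le Ch^dq_i^T(c+\epsilon_h)$, so

$$
\sum_iE\psi_i^2(S_i)\le\frac C\tau\sum_hy_h^TA_h(c)y_h\le\frac C\tau .
$$

Bernstein's inequality now gives $\mathrm{pr}\{|v^T(Z-J\theta^\circ)|>Ct\}\le2e^{-\tau t}$ for $t\ge1$. Letting $v$ run through the columns of $N(c)^{-1/2}$, we obtain

$$
\mathrm{pr}\big[\|N(c)^{-1/2}\{Z(c)-J(c)\theta^\circ\}\|>Ct\big]\le2Pe^{-\tau t}.
$$

Each $c$ in the definition of $\Gamma(\theta^\circ)$ has entries $2^{m_k}\bar c_k(\theta^\circ)$ with integers $m_k\ge0$. Apply the last bound with $t(1+\sum_km_k)$ in place of $t$, and sum over $(m_1,\ldots,m_P)$. The total is at most $2P(1-e^{-1})^{-P}e^{-\tau t}$. $\square$

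**Lemma A.5.** Let $a,b\in\Theta$ and $T\ge1$. If $\Gamma(a)\le T$ and $\Gamma(b)\le T$, then $\Delta(a,b)\le CT^3$, where $C$ depends only on $P$.

*Proof.* Put $\Delta=\Delta(a,b)$, $u=a-b$, and $c=\max\{\bar c(a),\bar c(b)\}$. This $c$ enters both $\Gamma(a)$ and $\Gamma(b)$. By Lemma A.2(b), the corresponding denominators are at most $1+P\log_2\{34(1+\Delta)\}\le C(1+\Delta)^{1/6}$. Thus

$$
R:=\|N(c)^{-1/2}J(c)u\|\le CT(1+\Delta)^{1/6}.
$$

Since $|u|\le c$, we have $u^TN(c)u\le\|u\|_c^2+P$. The Cauchy–Schwarz inequality gives $\|u\|_c^2\le R(\|u\|_c^2+P)^{1/2}$, so that $\|u\|_c^2\le R^2+P$. Lemma A.2(c) then yields $1+\Delta\le CT^2(1+\Delta)^{1/3}$, which is the claim. $\square$

To finish the proof, note that $\Gamma\{\widehat f(s)\}\le\Gamma(\theta^\circ)$. By Lemmas A.4 and A.5, $\Delta\{\widehat f(s),\theta^\circ\}\le Ct^3$ outside an event of probability at most $Ce^{-t}$. Lemma A.2(a) and (A.7) allow us to replace $\theta^\circ$ by $\theta$. This proves the tail bound. The moment bound follows from (A.5) by integrating the tail. $\square$

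### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma A.2(b), since $\mathcal N\subset\mathcal F(\beta,L+1)$. For the lower bound we use Le Cam's two-point method, with hypotheses assembled from a profile.

Take $s=0$. Let $b$ attain $r_j(a)$, put $u=b-a$, and let $(y_h)$ be the profile of $u$ at $a+b$. Then $b\le(L+1)\mathbf 1$, and by (A.2),

$$
|y_h-u|\le D_h\mathbf 1\le\epsilon_h,\qquad\sum_hy_h^TA_h(a+b)y_h\le1 .
$$

For nonnegative vector functions $F$ and $F'$, and with $0/0=0$, define

$$
V(F,F')=\sum_i\int\frac{\{q_i^T(F-F')\}^2}{q_i^T(F+F')} .
$$

*Local construction.* Fix an infinitely differentiable $\chi$ with values in $[0,1]$, equal to 1 for $\|x\|\le1/2$ and to 0 for $\|x\|\ge1$. For $h\in\mathcal H$, the function $\varphi_h(x)=\chi(x/h)-\chi(2x/h)$ is nonnegative and supported in $\{h/4\le\|x\|\le h\}$. With $\varphi_0(x)=\chi(2x/h_*)$, we have $\varphi_0+\sum_h\varphi_h=\chi$.

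Let $U$ have components $U_k(x)=16\|x\|^{\gamma_k}\chi(x)$, so that $U\ge\sum_h\epsilon_h\varphi_h$. Set

$$
F=a\chi+U,\qquad F'=b\chi+U+\sum_h(y_h-u)\varphi_h .
$$

Both are nonnegative, $F(0)=a$, and $F'(0)=b$.

Their $k$th components have $C^{\beta_k}$ norm at most $C$. Indeed, $U_k$ has finite norm, because either $\gamma_k=\beta_k\le2$ or $U_k$ is infinitely differentiable. By scaling, the functions $h^{\beta_k}\varphi_h$ have uniformly bounded norms. They split into three families with disjoint supports within each family, and a sum of functions with disjoint supports has at most twice the largest of their norms in each of the two terms defining $\|\cdot\|_{C^{\beta_k}}$.

Next,

$$
F'-F=u\varphi_0+\sum_hy_h\varphi_h,\qquad F+F'\ge(a+b)\varphi_0+\sum_h(a+b+\epsilon_h)\varphi_h .
$$

The Cauchy–Schwarz inequality therefore gives

$$
\frac{\{q_i^T(F-F')\}^2}{q_i^T(F+F')}\le\varphi_0\frac{(q_i^Tu)^2}{q_i^T(a+b)}+\sum_h\varphi_h\frac{(q_i^Ty_h)^2}{q_i^T(a+b+\epsilon_h)} .
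$$

Since $|u|\le a+b$ and $nh_*^d\le1$, integration and summation yield

$$
V(F,F')\le C\Big\{nh_*^d+\sum_hy_h^TA_h(a+b)y_h\Big\}\le C .
$$

*Normalization.* Multiply $F$ and $F'$ by $\chi(x/\delta_0)$, keeping the same names. Choose the constant $\delta_0\le1$ so small that all entries of $m=\int F$ and $m'=\int F'$ are at most 1/2. The values at 0 are unchanged, the Hölder norms stay bounded, and $V$ does not increase.

Let $g_0$ be a fixed infinitely differentiable density with compact support outside the unit ball. Then

$$
g=F+(\mathbf 1-m)g_0,\qquad g'=F'+(\mathbf 1-m')g_0
$$

are vectors of densities with bounded Hölder norms. The added parts contribute at most $\sum_i\{q_i^T(m-m')\}^2$ to $V(g,g')$. This is at most $V(F,F')$, by the Cauchy–Schwarz inequality and $q_i^T(m+m')\le1$. Hence $V(g,g')\le C$.

*The two hypotheses.* Put $f=(1-\eta)f^0+\eta g$ and $f'=(1-\eta)f^0+\eta g'$. Then $f(0)=a$, $f'(0)=a+\eta u$, and $V(f,f')\le\eta V(g,g')$. For a small constant $\eta$ depending also on $\delta$, we have $V(f,f')\le1/4$. By (A.5) and the norm bounds, we can also ensure that both hypotheses lie in $\mathcal N$.

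The squared Hellinger distance $\int(\sqrt\pi-\sqrt{\pi'})^2$ between densities $\pi$ and $\pi'$ is at most $\int(\pi-\pi')^2/(\pi+\pi')$, and it is subadditive over independent observations. The two joint laws are therefore within Hellinger distance 1/2, and hence within total variation distance 1/2. So any estimator errs by at least $\eta r_j(a)/2$ with probability at least 1/4 under one of them. $\square$

### A.4 Proof of Theorem 3

Let $\beta'$ be the largest point of $\mathcal G$ not exceeding $\beta$. The bounds (A.8) hold for $\beta$, and hence for every smaller exponent, with constants uniform on $[\beta_-,\beta_+]$. The constant in Lemma A.3 is also uniform, because $\kappa\ge d$ for a common exponent.

Apply Lemma A.4 with $\tau=\log n$ and $t=2p+1$, and let $T\ge1$ be the resulting threshold. A union bound over the $O(\log n)$ points of $\mathcal G$ shows that $\theta^\circ\in\Theta_{\beta'}$ outside an event of probability at most $Cn^{-2p}$. The error never exceeds $n$. This event therefore contributes at most $Cn^{-p}\le C\tilde r_j(\theta)^p$ to the risk.

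If $\theta^\circ\in\Theta_{\beta'}$, then $\check f(s)\in\Theta_{\beta'}$, because the sets are nested. Lemma A.5, Lemma A.2(a), and (A.7) give $\Delta_{\beta'}\{\theta,\check f(s)\}\le C$, where the subscript indicates the exponent.

For $h\in\mathcal H$ we have $h^{\beta'}\le2e\,h^\beta$, since $h\ge1/(2n)$ and $\beta-\beta'\le1/\log n$. The same comparison holds for $\epsilon_h$. By (A.1), $\Delta_\beta\le C\Delta_{\beta'}$, and (A.5) gives the risk bound.

Finally, (A.1) shows that the value of $\Delta$ at $\tau=1$ is at most $\log n$ times its value at $\tau=\log n$. The first inequality in (A.5) then gives $\tilde r_j\le r_j\log n$. $\square$

### A.5 Proofs for Section 4

For matrices, $\asymp$ refers to the order $\preceq$. By (A.1), replacing each $A_h$ by a comparable matrix changes $J$ only up to constant factors.

*Proof of Corollary 1.* If $b\ge0$ and $\|b-a\|\le1$, then $q_i^T(a+b+\epsilon_h)\asymp1$, so $A_h(a+b)\asymp h^dM$. Every eigenvalue $\lambda$ of $M$ lies in $[0,n]$. For such $\lambda$,

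$$
1+\sum_h\frac{\lambda h^d}{1+\lambda h^{2\beta+d}}\asymp(1+\lambda)^{2\beta/(2\beta+d)} .
$$

This is clear for $\lambda\le1$. For $\lambda>1$, the terms decay geometrically on both sides of $h=\lambda^{-1/(2\beta+d)}\in[h_*,1]$.

Thus $J(a+b)\asymp B:=(I+M)^{2\beta/(2\beta+d)}$, and the Cauchy–Schwarz inequality gives $r_j(a)^2\le Ce_j^TB^{-1}e_j$. Conversely, let $u=\eta B^{-1}e_j/(e_j^TB^{-1}e_j)^{1/2}$. Then $\|u\|^2\le u^TBu=\eta^2$, so $b=a+u$ is feasible in (3) for a small constant $\eta$. $\square$

*Proof of Corollary 2.* Put $\Lambda(x)=\sum_i(x+q_{i2})^{-1}$. The left side of the equation for $\rho$ increases strictly from 0 to $\infty$, so $\rho$ is well defined. The bounds $n/(L+1+\rho)\le\Lambda(a_1+\rho)\le n/\rho$ give $n^{-\beta/(\beta+d)}\le\rho\le C$. Hence some $h_0\in\mathcal H$ has $h_0^\beta\asymp\rho$.

Let $b\ge0$ with $\|b-a\|\le\max(1,\rho)$, and put $x=a_1+b_1+h^\beta$. Then $q_i^T(a+b+\epsilon_h)\asymp x+q_{i2}$. The form $Q(y)=\sum_i(q_i^Ty)^2/(x+q_{i2})$ is at least $n\|y\|^2/C$. Since $q_i^Ty=y_1+q_{i2}(y_2-y_1)$,

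$$
\big|Q(y)^{1/2}-\Lambda(x)^{1/2}|y_1|\big|\le(2n)^{1/2}\|y\| .
$$

Together with $\Lambda(x)\ge n/C$, this gives $Q(y)\asymp\Lambda(x)y_1^2+ny_2^2$. So $J(a+b)$ is comparable to a diagonal matrix with first entry

$$
1+\sum_h\min\{h^d\Lambda(a_1+b_1+h^\beta),\,h^{-2\beta}\}. \tag{A.9}
$$

For $b=a+\rho e_1$, (A.9) is at most $1+\sum_h\min(h^d\rho^{-2-d/\beta},h^{-2\beta})\le C\rho^{-2}$. Then $\Delta(a,b)\le C$, and (A.5) gives $r_1(a)\ge\rho/C$.

Now suppose that $\Delta(a,b)\le1$ and $|b_1-a_1|=\lambda\rho$ with $\lambda\ge1$. Then $a_1+b_1+h_0^\beta\le C\lambda(a_1+\rho)$, so the term of (A.9) at $h_0$ is at least $\rho^{-2}/(C\lambda)$. Hence $1\ge\Delta(a,b)\ge\lambda/C$, and $r_1(a)\le C\rho$. $\square$

*Proof of Proposition 1.* Write $W_h(x)=W(x/h)/h$. Estimator (1) equals $\sum_i\omega_iW_h(S_i)$ with $\sum_i\omega_iq_i=e_1$, so its mean is $\int W_hf_1$. In both examples its absolute bias is at least $h^2/C$ for $h\le1$. Also, $\mathrm{var}\,W_h(S_i)\ge1/(Ch)$ for $h\le1$ whenever $S_i$ has density $\phi$.

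(a) Here $\det M=n^{3/2}$ and $M_{22}\ge n^{3/5}$. Thus $\sum_i\omega_i^2\ge e_1^TM^{-1}e_1\ge n^{-9/10}$. The MSE of (1) is at least $(h^4+n^{-9/10}/h)/C\ge n^{-18/25}/C$.

The eigenvalues of $M$ have orders $n$ and $n^{1/2}$. Let $v$ be a unit eigenvector for the smaller one, and let $\bar q=(1-n^{-1/5},n^{-1/5})^T$ be the mean of the $q_i$. Then $n(\bar q^Tv)^2\le v^TMv\le Cn^{1/2}$, so $|v_1|\le Cn^{-1/5}$. Corollary 1 gives $r_1\{f(0)\}^2\le C(n^{-4/5}+n^{-2/5}n^{-2/5})$, and Theorem 1 applies.

(b) The constraint $\sum_i\omega_iq_i=e_1$ forces the $\omega_i$ of the third group to sum to $-1$. Their squares therefore sum to at least $3/n$. The MSE of (1) is at least $\{h^4+1/(nh)\}/C\ge n^{-4/5}/C$.

Let $a=f(0)$, so that $a_1=a_2=0$. Suppose that $\Delta(a,b)\le1$, and put $x=(b_1+b_2)/2\le1$. If $x<2h_*^2$, then $x\le2n^{-2}$. Otherwise choose $h\in\mathcal H$ with $x/8<h^2\le x/2$. By (A.2), the profile of $b-a$ at $a+b$ satisfies $q_i^Ty_h\ge x-h^2\ge x/2$ in the first group. Hence

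$$
1\ge y_h^TA_h(a+b)y_h\ge\frac{nh}3\cdot\frac{(x/2)^2}{x+h^2}\ge\frac{nx^{3/2}}C .
$$

In either case $b_1\le2x\le Cn^{-2/3}$. So $r_1(a)\le Cn^{-2/3}$, and Theorem 1 applies. $\square$
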